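# A Necessary and Sufficient Weak Dependence Condition for Asymptotically Exact Multiple Testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under Berman's weak dependence condition, the Šidák and adjusted Bonferroni cutoffs for Gaussian statistics are asymptotically exact on every large set of true nulls. We determine all correlation structures with this property, assuming only that correlations stay away from $\pm1$. Let $V(m)$ be the largest variance of an average of $m$ statistics, and let $\kappa=\limsup V(m)\log m$. Exactness holds uniformly over the sets of true nulls if and only if $\kappa=0$. In general, the smallest limiting familywise error rate lies between the limits for equicorrelations $2\kappa/\log m$ and $\kappa/\log m$, and every value in this range occurs. The probability of a true rejection tends to one whenever the expected number of true rejections diverges if and only if $\kappa<\infty$.

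## 1 Introduction

In large testing problems, such as genome-wide association studies, cutoffs derived under independence are routinely applied to correlated statistics. Under fixed positive equicorrelation, the familywise error rate (FWER) of Bonferroni's method tends to zero (Dey and Bhandari, 2023). In contrast, Datta and Dey (2026) prove that the Šidák procedure and an adjusted Bonferroni procedure have limiting FWER equal to the nominal level if correlations at lag $m$ are $o(1/\log m)$. Their argument applies wherever the true nulls are located, because every subfamily inherits this condition.

We ask which correlation structures give exactness on every large set of true nulls. This uniformity matters for step-down testing, where the cutoff adapts to an unknown null set that may be much smaller than the whole family.

Sufficient conditions for Gaussian maxima to behave as under independence go back to Berman (1964). Extensions are due to Leadbetter et al. (1983), Hüsler (1983) and Isaev et al. (2021). Mittal and Ylvisaker (1975) found a different limit when correlations are of exact order $1/\log m$. For arbitrary correlations, Šidák (1967) bounds the two-sided FWER by the nominal level, and the comparison theorem of Mulgund (2026) implies the same bound asymptotically for one-sided tests. These bounds do not say when the level is approached.

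The closest earlier work is Gao and Stoev (2020). They characterize the arrays in which the maximum over every set of size $m\to\infty$ is $(1+o_P(1))\sqrt{2\log m}$. Kartsioukas et al. (2021) give upper bounds on the rate of this convergence. The FWER is decided at the finer relative scale $1/\log m$.

At that scale, we show that the answer is governed by the variances of averages. No ordering, stationarity or sparsity of the correlations is needed. These variances also determine how conservative the procedures can be, up to a sharp factor of two in the effective correlation.

Section 2 sets up the problem and Section 3 states the main results. Sections 4 and 5 treat power and two-sided tests. Section 6 gives examples, including the extremal ones, and Section 7 closes with open questions. Proofs are in the appendix.

## 2 Preliminaries

Write $\phi$ and $\Phi$ for the standard normal density and distribution function, and put $\bar\Phi=1-\Phi$. The letter $\xi$ denotes a standard normal variable. For each $n$ we observe
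$$X_i=\mu_i+Z_i,\qquad i\in\mathcal I=\{1,\dots,n\},\qquad Z\sim N(0,\Sigma_n).$$
The correlation matrices $\Sigma_n=(\rho_{ij})$ may be singular and need not be related for different $n$. Our only standing assumption excludes nearly duplicated statistics:
$$\gamma:=\sup_n\max_{i\ne j}|\rho_{ij}|<1 .$$
In Sections 3 and 4 we test $\mu_i=0$ against $\mu_i>0$. The sets of true and false nulls are $\mathcal I_0$ and $\mathcal I_1$, and $n_0=|\mathcal I_0|$.

Define the *dependence index* $\kappa\in[0,\infty]$ by
$$V(m)=\sup_{n\ge m}\ \max_{A\subset\mathcal I,\ |A|=m}\operatorname{Var}\Big(\frac1m\sum_{i\in A}Z_i\Big),\qquad \kappa=\limsup_{m\to\infty}V(m)\log m .$$
The condition of Datta and Dey (2026) is
$$|\rho_{ij}|\le\rho_{|i-j|},\qquad \rho_m\log m\to0. \tag{1}$$
It implies $\kappa=0$. Indeed, we may take $\rho_m$ nonincreasing, and then $V(m)\le(1+2\sum_{l<m}\rho_l)/m=o(1/\log m)$.

For $\tau>0$ put
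$$L_\kappa=e^{\sqrt{2\kappa}\,\xi-\kappa},\qquad \Psi_\tau(\kappa)=1-\mathbb E e^{-\tau L_\kappa},\qquad \Psi_\tau(\infty)=0 .$$
This is the Mittal–Ylvisaker limit. As $\kappa$ runs over $[0,\infty]$, it decreases continuously from $1-e^{-\tau}$ to $0$. The decrease is strict by Jensen's inequality, since $L_{\kappa+\delta}$ is distributed as a product of independent copies of $L_\kappa$ and $L_\delta$. For finite $\kappa$, $\Psi_\tau(\kappa)\to1$ as $\tau\to\infty$.

## 3 Main Results

Fix $\alpha\in(0,1)$ and put $\tau=-\log(1-\alpha)$. Let $c(m)$ be any cutoffs with $m\bar\Phi(c(m))\to\tau$. Examples are the adjusted Bonferroni cutoff $\bar\Phi^{-1}(\tau/m)$ and the Šidák cutoff $c_{Sid}(m)=\Phi^{-1}((1-\alpha)^{1/m})$.

**Test Procedure 1 (single-step, $n_0$ known).** Reject the $i$th hypothesis if $X_i>c(n_0)$.

**Test Procedure 2 (step-down Šidák; Holm, 1979).** Examine the statistics in decreasing order, comparing the $l$th largest with $c_{Sid}(n-l+1)$. Keep rejecting until a statistic fails to exceed its cutoff.

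When $\mathcal I_0=A$, the first procedure has error rate
$$FWER(A)=\mathbb P\Big(\max_{i\in A}Z_i>c(|A|)\Big).$$
For $c=c_{Sid}$, this is also the supremum of the FWER of the second procedure over the non-null means. Indeed, the first true null examined faces a cutoff of at least $c_{Sid}(n_0)$. It faces exactly this cutoff with probability tending to one as the non-null means grow.

Put
$$\underline\alpha=\liminf_{m\to\infty}\ \inf_{n\ge m,\ |A|=m}FWER(A),\qquad \overline\alpha=\limsup_{m\to\infty}\ \sup_{n\ge m,\ |A|=m}FWER(A).$$
We call the procedures *uniformly exact* if $\underline\alpha=\overline\alpha=\alpha$.

Our first theorem concerns exceedances of arbitrary high levels.

**Theorem 3.1.** *Suppose $\kappa<\infty$. Consider a sequence of families $(Y_i)_{i\in A}$, each consisting of distinct members of $\{\pm Z_1,\dots,\pm Z_n\}$ for some $n$. Suppose the levels $(u_i)_{i\in A}$ satisfy $\min_i u_i\to\infty$ and $\sum_i\bar\Phi(u_i)\to\tau\in(0,\infty)$. Then every limit point of $\mathbb P(Y_i>u_i\text{ for some }i\in A)$ lies in*
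$$[\Psi_\tau(2\kappa),\ 1-e^{-\tau}].$$
*If instead $\sum_i\bar\Phi(u_i)\to\infty$, this probability tends to one.*

The next theorem answers the question of the introduction.

**Theorem 3.2.** *For every $\kappa\in[0,\infty]$,*
$$\Psi_\tau(2\kappa)\ \le\ \underline\alpha\ \le\ \Psi_\tau(\kappa).$$
*The procedures are uniformly exact if and only if $\kappa=0$. Moreover, $\underline\alpha>0$ if and only if $\kappa<\infty$.*

In particular, uniform exactness at one level implies it at all levels. Neither bound can be improved.

**Theorem 3.3.** *Given $0<\kappa_0<\infty$ and $\kappa_1\in[\kappa_0,2\kappa_0]$, there are correlation matrices with $\gamma<1$, index $\kappa=\kappa_0$ and $\underline\alpha=\Psi_\tau(\kappa_1)$.*

**Remark 1.** If $\kappa>0$, the proof finds arbitrarily large sets of $m$ statistics that load on one common factor with strength of order at least $(\log m)^{-1/2}$. Such a factor is therefore the only obstruction to uniform exactness. Uniformity is essential for this necessity statement. Under the global null alone, any $o(n)$ statistics are irrelevant.

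**Corollary 3.1.** *Let $a_m=\bar\Phi^{-1}(1/m)$. The variables $a_m(\max_{i\in A}Z_i-a_m)$ converge to the standard Gumbel law along every sequence of sets with $m=|A|\to\infty$ if and only if $\kappa=0$. They are tight along every such sequence if and only if $\kappa<\infty$.*

**Remark 2.** The criterion of Gao and Stoev (2020) is that, for each $\delta>0$, the rows of $\Sigma_n$ contain a uniformly bounded number of entries above $\delta$. This clearly implies $V(m)\to0$. The converse also holds, since $m$ such entries in one row force $V(m)\ge\delta^2$. Thus, uniformly over subsets:

- relative stability is equivalent to $V(m)=o(1)$, which is their theorem;
- relative stability at rate $1/\log m$ is equivalent to $V(m)=O(1/\log m)$;
- the Gumbel law is equivalent to $V(m)=o(1/\log m)$.

**Corollary 3.2.** *If $\kappa=0$ and $\tau\in(0,\infty)$, the number of exceedances in Theorem 3.1 converges to the Poisson law with mean $\tau$. Hence, for fixed $k$, the cutoff $\bar\Phi^{-1}(k\alpha/n_0)$ of Lehmann and Romano (2005) has limiting $k$-FWER $\mathbb P(\mathrm{Poisson}(k\alpha)\ge k)$ whenever $n_0\to\infty$.*

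## 4 Power Analysis

Consider the single-step procedure with cutoff $c(n)$. Let $AnyPwr$ be the probability that it rejects some false null, and let
$$\Lambda_n=\sum_{i\in\mathcal I_1}\bar\Phi(c(n)-\mu_i)$$
be its expected number of true rejections.

**Theorem 4.1.** *The implication "$\Lambda_n\to\infty\Rightarrow AnyPwr\to1$" holds for all sequences of means if and only if $\kappa<\infty$.*

**Theorem 4.2.** *If $\kappa=0$ and $c(n)-\max_i\mu_i\to\infty$, then $AnyPwr-(1-e^{-\Lambda_n})\to0$.*

Theorem 4.2 of Datta and Dey (2026) obtains $AnyPwr\to1$ from (1) and a condition on the smallest signal that forces $\Lambda_n\to\infty$. Theorem 4.1 allows arbitrary means and identifies the weakest dependence assumption under which $\Lambda_n\to\infty$ suffices.

## 5 Extension to Both-sided Testing

For the alternatives $\mu_i\ne0$, compare $|X_i|$ with $c(2m)$ wherever $X_i$ was compared with $c(m)$. Define $\underline\alpha_{BS}$ and uniform exactness from $\mathbb P(\max_{i\in A}|Z_i|>c(2|A|))$. Put
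$$\Psi^{BS}_\tau(\kappa)=1-\mathbb E\exp\{-\tau e^{-\kappa}\cosh(\sqrt{2\kappa}\,\xi)\},\qquad\Psi^{BS}_\tau(\infty)=0 .$$

**Theorem 5.1.** *We have $\Psi_\tau(2\kappa)\le\underline\alpha_{BS}\le\Psi^{BS}_\tau(\kappa)$, and both bounds are attained for each finite $\kappa$. The two-sided procedures are uniformly exact if and only if $\kappa=0$. Theorem 4.1 also holds for two-sided tests, with $\Lambda_n$ their expected number of true rejections.*

## 6 Examples

### 6.1 Product correlations

The simulations of Datta and Dey (2026) use $\rho_{ij}=\lambda_i\lambda_j$. If $1>\lambda_1\ge\lambda_2\ge\dots\ge0$, then
$$V(m)=\Big(\frac1m\sum_{i\le m}\lambda_i\Big)^2+O(1/m),\qquad\text{so}\qquad \kappa=\limsup_m\lambda_m^2\log m .$$
For $\lambda_i=(\log(i+2))^{-a}$ with $a>0$, condition (1) requires $a>1$. Uniform exactness holds precisely when $a>1/2$.

### 6.2 The two extremal structures

**Proposition 1.** *Let $\kappa_0\in[0,\infty)$, and let $\Sigma_n$ have common correlation $\min\{1/2,\kappa_0/\log n\}$. Then $\kappa=\kappa_0$, $\underline\alpha=\Psi_\tau(\kappa_0)$ and $\underline\alpha_{BS}=\Psi_\tau^{BS}(\kappa_0)$.*

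**Proposition 2.** *Let $\Sigma_n$ be the Gram matrix of $n$ independent uniform points on the unit sphere of $\mathbb R^N$, where $N=N_n\ge2$ and $(\log n)^2/(2N)\to\kappa_0\in[0,\infty)$. Almost surely, $\gamma<1$, $\kappa=\kappa_0$ and $\underline\alpha=\underline\alpha_{BS}=\Psi_\tau(2\kappa_0)$.*

The second structure arises when $n$ independent Gaussian covariates are tested marginally on $N$ subjects, conditionally on the design and with known noise variance. The scale $N\asymp(\log n)^2$ is familiar from the largest sample correlation (Cai and Jiang, 2012).

For $N\sim(\log n)^{5/2}$, Proposition 2 gives uniform exactness. Yet the first row of $\Sigma_n$ has $n^{1-o(1)}$ entries above $1/\log n$, because their number is binomial with success probability $n^{-o(1)}$. Condition (1) permits only $O(\sqrt n)$ such entries, so it fails under every ordering of the hypotheses.

## 7 Concluding Remarks

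One number, computed from variances of averages, separates three regimes. If $\kappa=0$, cutoffs derived under independence are exact on all large null sets. If $0<\kappa<\infty$, they are conservative on some null sets, but by a bounded amount. If $\kappa=\infty$, their error rate tends to zero along some sequence of null sets.

We have not obtained a rate of convergence when $\kappa=0$. It would also be useful to know which functions $\alpha\mapsto\underline\alpha$ can occur between the two curves of Theorem 3.2.

# Appendix

## A Proofs of the results in Section 3

The main idea is that too many large correlations produce a common factor, namely the sum of a random sample of the statistics. This adapts dependent random choice (see Fox and Sudakov, 2011). The partition and counting arguments adapt those of graph regularity (see Frieze and Kannan, 1999). We also use two classical results. Here $\phi_r$ is the standard bivariate normal density with correlation $r$, and $G$ is a standard Gaussian vector.

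- **Plackett (1954).** For a nonsingular centred Gaussian vector $Y$ with unit variances, the derivative of $\mathbb P(Y_l\le u_l\text{ for all }l)$ in the correlation $r_{ij}$ lies in $[0,\phi_{r_{ij}}(u_i,u_j)]$.
- **Ehrhard (1983).** The map $B\mapsto\Phi^{-1}(\mathbb P(G\in B))$ is concave under Minkowski combinations of convex sets of positive measure.

Applying Ehrhard's inequality to sublevel sets gives the following standard consequence. If $T$ is a real convex function, the $\Phi(y)$-quantile of $T(G)$ is convex in $y$.

Throughout A.1–A.5 we assume $\kappa<\infty$.

### A.1 Notation and bounds on loadings

Write $Y_i=\langle v_i,G\rangle$ with unit vectors $v_i$, and put $r_{ij}=\langle v_i,v_j\rangle$. Thus $-1\le r_{ij}\le\gamma$ for $i\ne j$.

**Lemma A.1.** *For each $b>\kappa$ there is $C_b<\infty$ such that $\sum_i\exp(-b/\langle v_i,z\rangle^2)\le C_b$ for every family and every unit vector $z$. Terms with $\langle v_i,z\rangle=0$ are read as zero.*

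*Proof.* Choose $b'\in(\kappa,b)$ and $m_0$ such that $V(m)\log m\le b'$ for $m\ge m_0$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the positive covariances of the $Z_i$ with $\langle z,G\rangle$. Cauchy–Schwarz, applied to the average of the first $m$ of these variables, gives $\lambda_m^2\le V(m)$. Hence $e^{-b/\lambda_m^2}\le m^{-b/b'}$ for $m\ge m_0$, which is summable. Use $-z$ for the negative covariances, and note that each $Z_i$ occurs at most twice in a family. ∎

For a family with levels $u_i$, put
$$u_*=\min_i u_i,\quad p_i=\bar\Phi(u_i),\quad \Lambda=\sum_ip_i,\quad \pi_i=p_i/\Lambda,\quad \theta_i=u_iv_i,\quad K_{ij}=\langle\theta_i,\theta_j\rangle .$$
A *system* is a sequence of such families with $u_*\to\infty$ and $e^{-o(u_*^2)}\le\Lambda\le O(1)$. We suppress the sequence index and assert inequalities for all sufficiently late terms. In a system, $\pi_i\le e^{-(1/2-o(1))u_i^2}$ uniformly in $i$.

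For integers $t$, let $A_t=\{i:t-1<u_i^2\le t\}$. For nonempty $B\subset A$, let $\bar\theta_B=\sum_{j\in B}\pi_j\theta_j/\pi(B)$.

Fix $b>\kappa$. For every unit vector $z$ and every $x>0$, Lemma A.1 gives
$$\sum_i e^{-bu_i^2/x^2}\,\mathbf 1\{|\langle\theta_i,z\rangle|\ge x\}\le C_b. \tag{2}$$
We need two consequences. First, with $x_0=2\sqrt b$ and uniformly in $B$,
$$\pi(B)|\bar\theta_B|\le x_0\,\pi(B)+\exp\Big(-\min_{j\in B}u_j^2/5\Big). \tag{3}$$
To see this, take $z$ in the direction of $\bar\theta_B$. By (2), the terms with $\langle\theta_j,z\rangle\ge x_0$ contribute at most $C_b\max_{j\in B}\pi_ju_je^{u_j^2/4}$.

Second, for any random vector $w$, applying (2) to $w/|w|$ when $w\ne0$ gives
$$\sum_{i\in A_t}\pi_i\,\mathbb P(\langle\theta_i,w\rangle>x|w|)\le\exp\{-(\tfrac12-b/x^2-o(1))t\}, \tag{4}$$
uniformly in $t$ and in the law of $w$.

### A.2 Large correlations are rare

**Lemma A.2.** *Given a system and $x_1>0$, there are a constant $k_0$ and sets $A'\subset A$ with $\pi(A')\to1$ such that, for all $i\in A'$ and all integers $k\ge k_0$,*
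$$\pi\{j:\ u_j\le u_i,\ k\le|K_{ij}|\le x_1u_j\}\le2e^{-3k}.$$

*Proof.* Fix $t$, $k$ and a sign $\sigma$. Call $i\in A_t$ *bad* if
$$B_i=\{j:\ u_j\le u_i,\ k\le\sigma K_{ij}\le x_1u_j\}$$
has mass greater than $e^{-3k}$. Bad indices exist only when $k\le x_1\sqrt t$, and then $q=\lfloor t/(24k)\rfloor\ge t/(48k)$. Draw $J_1,\dots,J_q$ independently from $\pi$, and set $w=\sigma\sum_l\theta_{J_l}$.

Let $i$ be bad. Each $j\in B_i$ has $u_j^2\ge ku_*/x_1\ge15k$, so (3) gives $|\bar\theta_{B_i}|\le x_0+1$. All the $J_l$ lie in $B_i$ with probability at least $e^{-3kq}\ge e^{-t/8}$. Conditionally on this event, $\langle\theta_i,w\rangle\ge qk$ and
$$\mathbb E|w|^2\le q^2(x_0+1)^2+qt\le q^2\{(x_0+1)^2+48k\}.$$
By Markov's inequality, with conditional probability at least $1/2$,
$$\frac{\langle\theta_i,w\rangle^2}{|w|^2}\ge\frac{k^2}{2(x_0+1)^2+96k}.$$
Choose $k_0$ so that the right side exceeds $8b$ for all $k\ge k_0$. By (4) with $x^2=8b$, the bad indices have mass at most $2e^{t/8}e^{-(3/8-o(1))t}\le e^{-t/5}$.

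The sum of this bound over $\sigma$, $k\le x_1\sqrt t$ and $t\ge u_*^2$ tends to zero. Let $A'$ consist of the indices that are never bad. ∎

For $\gamma'\in[0,1)$ and all $i,j$, including $i=j$, define
$$D_{ij}=\frac{|r_{ij}|}{p_ip_j}\,\sup\{\phi_r(u_i,u_j):\ -1<r\le\gamma',\ |r|\le|r_{ij}|\}.$$

**Lemma A.3.** *Given a system and $\gamma'$, there are sets $A'$ with $\pi(A')\to1$ such that $\sum_{i,j\in A'}\pi_i\pi_jD_{ij}=O(1)$ and*
$$\lim_{R\to\infty}\limsup\sum_{i,j\in A'}\pi_i\pi_j(1+D_{ij})\mathbf 1\{|K_{ij}|>R\}=0 .$$

*Proof.* For $u,v\ge1$ we have $u\le\phi(u)/\bar\Phi(u)\le2u$ and
$$\frac{\phi_r(u,v)}{\phi(u)\phi(v)}\le(1-r^2)^{-1/2}\exp\Big(\frac{ruv}{1+r}\Big).$$
For $r<0$ the right side is at most one, because $(1-r^2)^{-1/2}\le e^{|r|/(1-|r|)}$. Hence
$$|K_{ij}|\le D_{ij}\le C|K_{ij}|e^{|K_{ij}|}, \tag{5}$$
where the lower bound comes from $r=0$. By (5) and symmetry, it suffices to prove the second assertion with $D_{ij}$ in place of $1+D_{ij}$, summing only over $u_j\le u_i$.

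Put $\eta=(1-\gamma')^2/4$ and $x_1^2=b/\eta$. Conditioning on the second coordinate gives $\phi_r(u_i,u_j)\le C\phi(u_j)e^{-2\eta u_i^2}$ for $0\le r\le\gamma'$. The preceding bound gives the same estimate for $r<0$. Therefore
$$\pi_iD_{ij}\le Cu_je^{-2\eta u_i^2}/\Lambda\le e^{-3\eta u_i^2/2}.$$
Apply (2) with $z=v_j$ and $x=x_1$, and average over $j$. This shows that the pairs with $|K_{ij}|>x_1u_j$ contribute at most $C_be^{-\eta u_*^2/2}\to0$.

For the remaining pairs, take $A'$ from Lemma A.2. By (5), for $R\ge k_0$ they contribute at most $C\sum_{k\ge\lfloor R\rfloor}(k+1)e^{-2k}$, which tends to zero as $R\to\infty$. ∎

### A.3 Reduction to a random intensity

For $0<s<1$ let $Y_i^s=\sqrt s\,Y_i+\sqrt{1-s}\,\zeta_i$, where the $\zeta_i$ are standard normal and independent of each other and of $G$. Put
$$Q_i=\mathbb P(Y_i^s>u_i\mid G)/p_i,\qquad W_s=\sum_i\pi_iQ_i .$$
Then $\mathbb EQ_i=\mathbb EW_s=1$. The quantity $p_ip_j\mathbb EQ_iQ_j$ is a bivariate normal upper orthant probability with correlation $sr_{ij}$, also when $i=j$. Plackett's formula thus gives
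$$\mathbb EQ_iQ_j\le1+D_{ij}\qquad\text{when }\gamma'=s. \tag{6}$$

We will also use the following fact.

**(F)** Let $(U,\xi)$ be standard bivariate normal with correlation $r$, where $|r|\le\sqrt s$. The law of $\xi$ given $U>u$ has density $\mathbb P(U>u\mid\xi)/\bar\Phi(u)$ with respect to $N(0,1)$. Its total variation distance from $N(ru,1-r^2)$ is $O(1/u)$, uniformly in $r$.

This holds because $\xi$ given $U=y$ is $N(ry,1-r^2)$, and $\mathbb E[U-u\mid U>u]\le1/u$.

**Lemma A.4.** *For a system with $\Lambda\to\tau\in(0,\infty)$, there is a constant $C$, independent of $s$, such that*
$$\limsup\big|\mathbb P(Y_i\le u_i\text{ for all }i)-\mathbb Ee^{-\tau W_s}\big|\le C(1-s).$$

*Proof.* Take $A'$ from Lemma A.3 with $\gamma'=\gamma$. Deleting $A\setminus A'$ changes the non-exceedance probabilities of $Y$ and $Y^s$ by at most $\Lambda\pi(A\setminus A')\to0$. On $A'$, integrate Plackett's formula along $Y^\sigma$, $s\le\sigma<1$. The two probabilities then differ by at most $(1-s)\Lambda^2\sum_{i,j\in A'}\pi_i\pi_jD_{ij}$.

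Next, $\mathbb P(Y_i^s\le u_i\text{ for all }i)=\mathbb E\prod_i(1-p_iQ_i)$. This differs from $\mathbb Ee^{-\Lambda W_s}$ by at most $\sum_ip_i^2\mathbb EQ_i^2$. That sum is $o(\Lambda)$, since a normal pair with correlation $s<1$ is tail independent. Finally, replacing $\Lambda$ by $\tau$ costs at most $|\Lambda-\tau|$. ∎

### A.4 Regular systems

For nonempty $B\subset A$, put
$$\Delta(B)=\max_{0\le f_j\le1}\Big|\sum_{j\in B}\frac{\pi_j}{\pi(B)}f_j(\theta_j-\bar\theta_B)\Big|.$$
By convexity, the maximum is attained at an indicator. A system is *regular* if, in each term of the sequence, $A=A_t$ for a single $t$, and if $\Delta(A)\to0$.

**Lemma A.5.** *For a system with $\Lambda\to\tau\in(0,\infty)$, there are disjoint classes $B\subset A$, of total mass tending to one, such that any choice of one class in each term gives a regular system.*

*Proof.* Start from the trivial partition of a nonempty $A_t$, and perform $d=\lfloor\log_2t\rfloor$ rounds of splitting. In each round, split every class $B$ along an indicator attaining $\Delta(B)$. By the variance decomposition, splitting $B$ increases
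$$\mathcal E=\sum_B\pi(B)|\bar\theta_B|^2$$
by at least $\pi(B)\Delta(B)^2$.

Using (3) twice, together with $|\bar\theta_B|\le\sqrt t$, we get
$$\pi(B)|\bar\theta_B|^2\le x_0^2\pi(B)+(x_0+\sqrt t)e^{-(t-1)/5}.$$
There are at most $t$ classes, so $\mathcal E\le x_0^2\pi(A_t)+e^{-t/6}$ throughout. Hence the partition at the start of some round satisfies
$$\sum_B\pi(B)\Delta(B)^2\le(x_0^2\pi(A_t)+e^{-t/6})/d .$$
Keep this partition for each $t$. Summing over $t\ge u_*^2$ gives $\eta:=\sum_B\pi(B)\Delta(B)^2\to0$.

Discard the classes with $\Delta(B)^2>\sqrt\eta$, and the classes $B\subset A_t$ with $\pi(B)<t^{-3}$. The discarded mass is at most $\sqrt\eta+\sum_{t\ge u_*^2}t^{-2}\to0$. Each remaining class $B\subset A_t$ has $\Lambda t^{-3}\le\sum_{i\in B}p_i\le\Lambda$, as the definition of a system requires. ∎

The next lemma produces the sharp constant.

**Lemma A.6.** *In a regular system, fix $R,\delta>0$ and $\beta>4\kappa$. Put $H_{ij}=e^{K_{ij}}\mathbf 1\{|K_{ij}|\le R\}$. For any sequence of probability vectors $\nu\le\pi/\delta$,*
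$$\pi\Big\{i:\sum_j\nu_jH_{ij}>e^\beta\Big\}\to0 .$$

*Proof.* Choose $b$, $x>0$ and $\Gamma$ with $4\kappa<4b<x^2<\Gamma<\beta$. Then choose $\epsilon>0$ with
$$\Gamma+3\epsilon\le\beta,\qquad \Gamma-\epsilon>x\sqrt{\Gamma+\epsilon}.$$
Write $\bar\theta=\bar\theta_A$, $a=|\bar\theta|^2$ and $d=\Gamma-a$. By (3), $a\le4b+o(1)$, so $d>0$.

Regularity gives $\sum_i\pi_i|\langle\theta_i,\bar\theta\rangle-a|\le2\Delta(A)|\bar\theta|\to0$. It therefore suffices to bound the mass of the *bad* indices, meaning those with
$$S_i:=\sum_j\nu_jH_{ij}>e^\beta\qquad\text{and}\qquad|\langle\theta_i,\bar\theta\rangle-a|\le\epsilon .$$

For a bad $i$, define the probability vector $\nu^{(i)}_j=\nu_jH_{ij}/S_i$, and put $k_i=\sum_j\nu_j^{(i)}K_{ij}$. Nonnegativity of relative entropy gives $k_i\ge\log S_i>\beta$. Thus $h:=k_i-\Gamma-2\epsilon$ lies in $[\epsilon,R]$. Set
$$q=\Big\lceil\frac t{4h}\Big\rceil,\qquad w_q=\bar\theta+\sqrt{\frac d{qt}}\ \sum_{l=1}^q(\theta_{J_l}-\bar\theta).$$
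As a function of $J_1,J_2,\dots$, the vector $w_q$ depends on $i$ only through $q$. Consider the event
$$E_i=\Big\{|w_q|^2\le\Gamma+\epsilon,\quad \Big|\frac1q\sum_{l=1}^qK_{iJ_l}-k_i\Big|\le\epsilon\Big\}.$$

First draw the $J_l$ independently from $\nu^{(i)}$. Since $\nu^{(i)}\le e^R\pi/\delta$, the mean of $\theta_{J_l}$ is within $e^R\Delta(A)/\delta$ of $\bar\theta$. Also $q/t$ is bounded and $|\theta_j|^2\le t$. Hence
$$\mathbb E|w_q|^2\le a+d+o(1)=\Gamma+o(1).$$
By Markov's inequality, the first condition in $E_i$ has probability bounded away from zero. By Chebyshev's inequality, the second has probability tending to one. So $\mathbb P(E_i)\ge c_0>0$, uniformly over bad $i$.

On $E_i$, for samples in the support of $\nu^{(i)}$, the log likelihood ratio against sampling from $\nu$ is
$$\sum_l(K_{iJ_l}-\log S_i)\le q(k_i+\epsilon-\beta)\le qh\le t/4+R .$$
Consequently $\mathbb P(E_i)\ge c_0e^{-t/4-R}$ when the $J_l$ are drawn from $\nu$.

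On $E_i$ we also have
$$\frac1q\sum_l\langle\theta_i,\theta_{J_l}-\bar\theta\rangle\ge k_i-a-2\epsilon=h+d\ge2\sqrt{hd}.$$
Since $q/t\ge1/(4h)$, it follows that
$$\langle\theta_i,w_q\rangle\ge a-\epsilon+d=\Gamma-\epsilon>x|w_q|.$$
Now apply (4) under sampling from $\nu$. The bad indices sharing one value of $q$ have mass at most $\exp\{-(\frac14-b/x^2-o(1))t\}$. There are $O(t)$ possible values of $q$, and $b/x^2<1/4$. ∎

**Lemma A.7.** *In a regular system, $\limsup\mathbb Ee^{-\tau W_s}\le\mathbb Ee^{-\tau L_{2\kappa}}$ for all $s\in(0,1)$ and $\tau>0$.*

*Proof.* Since $\mathbb EW_s=1$, we may pass to a subsequence along which the upper limit is attained and $W_s$ converges in law to some $W$.

*Step 1: moments of $W$.* Fix $R$. We claim that
$$\limsup\ \sup_{0\le f,g\le1}\ \sum_{i,j}\pi_i\pi_jf_ig_j(H_{ij}^s-e^{4\kappa})\le0. \tag{7}$$
If $\sum_j\pi_jg_j<\delta$, the sum is at most $\delta e^R$. Otherwise, apply Lemma A.6 with $\nu_j\propto\pi_jg_j$, using $\sum_j\nu_jH_{ij}^s\le(\sum_j\nu_jH_{ij})^s$ and $H_{ij}\le e^R$. Letting $\beta\downarrow4\kappa$ and $\delta\downarrow0$ proves (7).

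Fix an integer $\ell\ge2$, and draw $I_1,\dots,I_\ell$ independently from $\pi$. Then
$$\limsup\ \mathbb E\prod_{a<a'}H^s_{I_aI_{a'}}\le e^{4\kappa\binom\ell2}. \tag{8}$$
Indeed, replace the factors by $e^{4\kappa}$ one at a time. When replacing the factor $(a,a')$, condition on the other indices. The remaining factors then form a product $f(I_a)g(I_{a'})$ of bounded nonnegative functions, so (7) applies.

Call $(i_1,\dots,i_\ell)$ *good* if $|K_{i_ai_{a'}}|\le R$ for all $a<a'$. Its indices are then distinct, and their correlations are $O(1/t)$. Uniformly over good tuples,
$$\mathbb E\prod_aQ_{i_a}=\frac{\mathbb P(Y^s_{i_a}>u_{i_a}\text{ for all }a)}{\prod_ap_{i_a}}=(1+o(1))\prod_{a<a'}H^s_{i_ai_{a'}}. \tag{9}$$
To check this, evaluate the ratio of the joint density to the product density at $y_a=u_{i_a}+e_a/u_{i_a}$, with $e_a\ge0$. Expanding the inverse correlation matrix shows that its logarithm is
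$$s\sum_{a<a'}K_{i_ai_{a'}}+O\Big(\frac{1+\sum_a e_a}{t}+\frac{\sum_a e_a^2}{t^2}\Big).$$
Under the product law conditioned on exceedance, the $e_a$ are independent, with densities at most $2\exp\{-e_a-e_a^2/(2t)\}$. Dominated convergence gives (9).

Take $A'$ from Lemma A.3 with $\gamma'=s$, and put $W'=\sum_{i\in A'}\pi_iQ_i$. Then $\mathbb E|W_s-W'|\to0$, and $\mathbb EW'^2=O(1)$ by (6). Hence $\mathbb EW=1$. Expanding the $\ell$th power gives
$$W'^{\,\ell}\le M_R+\binom\ell2W'^{\,\ell-2}U_R,\qquad U_R=\sum_{i,j\in A'}\pi_i\pi_jQ_iQ_j\mathbf 1\{|K_{ij}|>R\},$$
where $M_R$ is the contribution of the good tuples. By (8) and (9), $\limsup\mathbb EM_R\le e^{2\kappa\ell^2}$. By (6) and Lemma A.3, $\lim_{R\to\infty}\limsup\mathbb EU_R=0$.

Multiply the last display by $\chi(W')$, where $0\le\chi\le1$ is continuous with compact support, and take expectations. Pass to the limit along the sequence, then let $R\to\infty$ and $\chi\uparrow1$. This yields
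$$\mathbb EW^\ell\le e^{2\kappa\ell^2},\qquad\ell\ge2. \tag{10}$$

*Step 2: $\log W$ is a convex function of a normal variable.* Let $\psi$ equal $\bar\Phi$ on $[0,\infty)$, and extend it to the negative axis by its tangent at $0$. Then $\psi$ is convex and strictly decreasing. The function
$$F(x,G)=\frac1\Lambda\sum_i\psi\Big(\frac{u_i+x/u_i-\sqrt s\,Y_i}{\sqrt{1-s}}\Big)$$
is jointly convex, and decreases in $x$ from $\infty$ to $0$. The solution $x=T(G)$ of $F(x,G)=1$ is convex in $G$, because its epigraph is $\{F\le1\}$.

Fix $x$. With probability tending to one, all arguments of $\psi$ are positive, since $\sum_i\bar\Phi((u_i+x/u_i)/\sqrt s)=o(\Lambda)$. By (F) and $\bar\Phi(u+x/u)/\bar\Phi(u)\to e^{-x}$,
$$\max_i\ \mathbb E\big|p_i^{-1}\mathbb P(Y_i^s>u_i+x/u_i\mid G)-e^{-x}Q_i\big|\to0 .$$
Thus $F(x,G)-e^{-x}W_s\to0$ in probability. As $\{T\le x\}=\{F(x,G)\le1\}$, we conclude that $e^{T(G)}$ converges in law to $W$.

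Let $g(y)\in[-\infty,\infty)$ be the logarithm of the $\Phi(y)$-quantile of $W$. This function is nondecreasing. By Ehrhard's inequality and convergence of quantiles, it is a pointwise limit of convex functions off a countable set. Since $\mathbb EW=1$, it is finite for large $y$. It is therefore finite and convex everywhere, and $W$ has the law of $e^{g(\xi)}$.

*Step 3: comparison with the lognormal law.* If $g$ has a supporting line of slope $\sigma$, then $\mathbb EW^\ell\ge e^{\ell^2\sigma^2/2-C\ell}$. Letting $\ell\to\infty$ in (10) gives $\sigma\le2\sqrt\kappa$.

Put $w(y)=e^{g(y)}$ and $L(y)=e^{2\sqrt\kappa y-2\kappa}$. The ratio $w/L$ is then nonincreasing, and $\mathbb Ew(\xi)=\mathbb EL(\xi)=1$. So there is $y_0$ such that $L-w\le0$ to its left and $L-w\ge0$ to its right. For the convex function $f(x)=e^{-\tau x}$, the map $y\mapsto f'(w(y))$ is nondecreasing. Hence
$$f(L)-f(w)\ge f'(w)(L-w)\ge f'(w(y_0))(L-w).$$
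The right side has mean zero at $y=\xi$, and $L(\xi)=L_{2\kappa}$. ∎

### A.5 Proof of Theorem 3.1

Let $\tau<\infty$. Jensen's inequality gives $\mathbb Ee^{-\tau W_s}\ge e^{-\tau}$.

For the opposite bound, take the classes of Lemma A.5 and put $W_{s,B}=\sum_{i\in B}\pi_iQ_i/\pi(B)$. By convexity,
$$\mathbb Ee^{-\tau W_s}\le\max_B\mathbb Ee^{-\tau W_{s,B}}+o(1).$$
The maximizing classes form a regular system, so Lemma A.7 bounds the upper limit by $\mathbb Ee^{-\tau L_{2\kappa}}$. Both assertions follow from Lemma A.4 on letting $s\uparrow1$.

Now let $\sum_ip_i\to\infty$. Since $\max_ip_i\to0$, we can choose subfamilies whose sums tend to any given $\tau\in(0,\infty)$. The lower limit of the exceedance probability is then at least $\Psi_\tau(2\kappa)$. Let $\tau\to\infty$. ∎

### A.6 Proof of Theorem 3.2

For $\kappa<\infty$, Theorem 3.1 gives $\Psi_\tau(2\kappa)\le\underline\alpha\le\overline\alpha\le\alpha$. This settles the case $\kappa=0$. It remains to prove $\underline\alpha\le\Psi_\tau(\kappa)$ for $\kappa>0$. Both equivalences then follow from the strict monotonicity of $\Psi_\tau$.

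*Case $0<\kappa<\infty$.* Choose sets $A$ of size $m\to\infty$ whose averages have variance $(\kappa+o(1))/\log m$. Let $\xi=\langle z,G\rangle$ be the standardized average. Use the common level $u=c(m)$, for which $u^2\sim2\log m$, and put $x_i=\langle\theta_i,z\rangle$. The mean of the $x_i$ tends to $\sqrt{2\kappa}$.

Given $x>\sqrt{2\kappa}$, choose $b\in(\kappa,x^2/2)$. By (2), at most $m^{2b/x^2+o(1)}=o(m/u)$ of the $x_i$ exceed $x$, and all of them are at most $u$. The mean of $(x_i-\sqrt{2\kappa})_+$ therefore tends to zero, and so
$$\frac1m\sum_{i\in A}|x_i-\sqrt{2\kappa}|\to0. \tag{11}$$
The correlation of $Y_i^s$ with $\xi$ is $\sqrt s\,x_i/u$. By (F), (11) and $\mathbb EQ_i=1$,
$$\mathbb E\big|\mathbb E[W_s\mid\xi]-L_{s\kappa}\big|\to0 .$$
The conditional Jensen inequality gives $\liminf\mathbb Ee^{-\tau W_s}\ge\mathbb Ee^{-\tau L_{s\kappa}}$. Apply Lemma A.4 and let $s\uparrow1$.

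*Case $\kappa=\infty$.* Choose sets $B$ with $|B|\to\infty$ whose averages have variance $\sigma^2$, where $\sigma^2\log|B|\to\infty$. Let $\xi$ be the standardized average. Its correlations with the $Z_i$, $i\in B$, are at most one and have mean $\sigma$. The set $A$ on which they are at least $\sigma/2$ thus has size $m\ge\sigma|B|/2$. In particular $\log m\sim\log|B|$, and $\omega:=\frac14\sigma\sqrt{\log m}\to\infty$.

Let $u\ge\sqrt{\log m}$ and $i\in A$. Given $Z_i=y>u$, the variable $\xi$ is normal with mean at least $2\omega$ and variance at most one. Splitting according to whether $\xi>\omega$ gives
$$\mathbb P\Big(\max_{i\in A}Z_i>u\Big)\le(1+m\bar\Phi(u))\,\bar\Phi(\omega). \tag{12}$$
Taking $u=c(m)$ shows that $\underline\alpha=0$. ∎

### A.7 Proofs of Theorem 3.3 and the corollaries

For Theorem 3.3, use Proposition 1 with parameter $\kappa_0$ for even $n$. For odd $n$, use a realization from Proposition 2 with parameter $\kappa_1/2$. The proofs in Appendix D apply unchanged along these subsequences. The index is $\max(\kappa_0,\kappa_1/2)=\kappa_0$, and
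$$\underline\alpha=\min\{\Psi_\tau(\kappa_0),\Psi_\tau(\kappa_1)\}=\Psi_\tau(\kappa_1).$$

For Corollary 3.1, apply Theorems 3.1 and 3.2 with $c(m)=a_m+x/a_m$ and $\tau=e^{-x}$. When $\kappa<\infty$, tightness follows because $\Psi_\tau(2\kappa)\to1$ as $\tau\to\infty$, while $1-e^{-\tau}\to0$ as $\tau\to0$.

For Corollary 3.2, let $\mathcal N$ count the exceedances, and retain each index independently with probability $x\in(0,1]$. The retained sum of the $p_i$ tends to $x\tau$ in probability, since its variance is at most $\Lambda\max_ip_i$. The probability of no retained exceedance is $\mathbb E(1-x)^{\mathcal N}$. Theorem 3.1, applied conditionally along almost surely convergent subsequences, shows that it tends to $e^{-x\tau}$. This is the Poisson generating function. ∎

## B Proofs of the results in Section 4

**Proof of Theorem 4.1.** Suppose $\kappa<\infty$ and $\Lambda_n\to\infty$. For $i\in\mathcal I_1$, define $u_i$ by
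$$\bar\Phi(u_i)=\bar\Phi(c(n)-\mu_i)/\sqrt{\Lambda_n}.$$
Then $u_i\ge c(n)-\mu_i$, $\min_iu_i\to\infty$ and $\sum_i\bar\Phi(u_i)\to\infty$. Theorem 3.1 gives $AnyPwr\to1$.

Suppose $\kappa=\infty$. Take $A$, $m$ and $\omega$ from (12), along an increasing subsequence of $n$, and define $u$ by $m\bar\Phi(u)=\min(\omega,\log m)$. Eventually $\sqrt{\log m}\le u<c(n)$. Put $\mu_i=c(n)-u$ on $A$, and $\mu_i=0$ elsewhere. Along the subsequence $\Lambda_n\to\infty$, whereas (12) gives
$$AnyPwr\le(1+\omega)\bar\Phi(\omega)\to0 .$$
For the other $n$, take all means equal to $n$. ∎

**Proof of Theorem 4.2.** Pass to a subsequence along which $\Lambda_n$ converges in $[0,\infty]$. If the limit is zero, use the union bound. Otherwise apply Theorem 3.1 with $u_i=c(n)-\mu_i$. ∎

## C Proof of the result in Section 5

For $\kappa<\infty$, apply Theorem 3.1 to the family $\{\pm Z_i:i\in A\}$ at level $c(2|A|)$. This gives the lower bound, and uniform exactness when $\kappa=0$.

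For $0<\kappa<\infty$, use the sets from (11). The loadings of the doubled family are $\pm x_i$, so
$$\mathbb E\big|\mathbb E[W_s\mid\xi]-e^{-s\kappa}\cosh(\sqrt{2s\kappa}\,\xi)\big|\to0 .$$
As in A.6, this yields $\underline\alpha_{BS}\le\Psi_\tau^{BS}(\kappa)$. This bound is below $\alpha$ by the strict Jensen inequality. For $\kappa=\infty$, apply (12) to both $Z$ and $-Z$. Propositions 1 and 2 show that the two bounds are attained.

For power, note that $\Lambda_n\le2\sum_{i\in\mathcal I_1}\bar\Phi(c(2n)-|\mu_i|)$. The first part of the proof of Theorem 4.1 therefore applies to $Y_i=\operatorname{sign}(\mu_i)Z_i$. In the second part, take $\mu_i=c(2n)-u$ on $A$. A true rejection then requires $\max_{i\in A}|Z_i|>u$, whose probability is at most twice the bound in (12). ∎

## D Proofs of the results in Section 6

**Proof of Proposition 1.** Let $\varrho_n$ be the common correlation. An average of $m$ statistics has variance $\varrho_n+(1-\varrho_n)/m$, so $\kappa=\kappa_0$.

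Write $Z_i=\sqrt{\varrho_n}\,\xi+\sqrt{1-\varrho_n}\,\zeta_i$. Every sequence with $n\ge m\to\infty$ has a subsequence on which $\varrho_n\log m\to\kappa'\in[0,\kappa_0]$. Along it, Mills' ratio gives
$$m\,\mathbb P(Z_1>c(m)\mid\xi)\to\tau L_{\kappa'},\qquad m\,\mathbb P(|Z_1|>c(2m)\mid\xi)\to\tau e^{-\kappa'}\cosh(\sqrt{2\kappa'}\,\xi).$$
By conditional independence, the two error rates tend to $\Psi_\tau(\kappa')$ and $\Psi^{BS}_\tau(\kappa')$. Both decrease in $\kappa'$ by Jensen's inequality, because the displayed limits are marginals of Brownian martingales. The choice $m=n$ gives $\kappa'=\kappa_0$. ∎

**Proof of Proposition 2.** We use the following case of the inequality of Hsu et al. (2012). If a random vector $S\in\mathbb R^N$ satisfies $\mathbb Ee^{\langle y,S\rangle}\le e^{|y|^2/2}$ for all $y$, then
$$\mathbb P(|S|>\sqrt N+\sqrt{2x})\le e^{-x},\qquad x>0 .$$
A uniform unit vector $v$ satisfies $\mathbb Ee^{\langle y,v\rangle}\le e^{|y|^2/(2N)}$. The inequality thus applies to $S=\sqrt{N/m}\sum_{i\in A}\pm v_i$ for each of the at most $(2en/m)^m$ signed sets of size $m$.

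Take $x=m\log(2en/m)+3\log n$. By the union bound and Borel–Cantelli, almost surely the following holds for all large $n$ and all signed sets:
$$\Big|\frac1m\sum_{i\in A}\pm v_i\Big|\le\frac1{\sqrt m}+\sqrt{\frac{2\log(2en/m)+6(\log n)/m}{N}} .$$
The case $m=2$ gives $\max_{i\ne j}|\rho_{ij}|\to0$, so $\gamma<1$ almost surely. Since $\log m\,\log(n/m)\le(\log n)^2/4$, the general case gives $\kappa\le\kappa_0$.

Now average the FWER over the points. Given $G$, the variables $Z_i=\langle v_i,G\rangle$ are independent copies of $(|G|/\sqrt N)\,U$, where $U$ has density proportional to $(1-y^2/N)^{(N-3)/2}$ on $|y|<\sqrt N$. For $y\sim\sqrt{2\log n}$, expanding the logarithm of this density gives
$$\mathbb P(U>y)\sim\bar\Phi(y)e^{-y^4/(4N)}\sim\bar\Phi(y)e^{-2\kappa_0}.$$
Also $\sqrt{2N}(|G|/\sqrt N-1)$ converges in law to $\xi$, and $c(n)^2/\sqrt{2N}\to2\sqrt{\kappa_0}$. Substituting $y=c(n)\sqrt N/|G|$, we obtain
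$$n\,\mathbb P(Z_1>c(n)\mid G)\ \xrightarrow{\ d\ }\ \tau e^{2\sqrt{\kappa_0}\,\xi-2\kappa_0}=\tau L_{2\kappa_0}.$$
The averaged value of $FWER(\mathcal I)$ therefore tends to $\Psi_\tau(2\kappa_0)$, and Fatou's lemma gives $\mathbb E\underline\alpha\le\Psi_\tau(2\kappa_0)$.

On the other hand, Theorem 3.1 gives $\underline\alpha\ge\Psi_\tau(2\kappa)\ge\Psi_\tau(2\kappa_0)$ almost surely. Both inequalities are thus equalities almost surely, which also forces $\kappa=\kappa_0$. By the symmetry of $U$, the same argument applies to $\underline\alpha_{BS}$. ∎
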